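# Unbranched cut loci and perturbations of the averaged orbital transfer metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the metric on the two-sphere arising in averaged coplanar orbit transfer, every cut locus is an arc or a point. This Note determines which nearby analytic metrics keep that property. Call *pole* a point whose cut locus is a single point. We prove that any analytic two-sphere of non-constant curvature with the property has exactly two or exactly four poles. If there are two, the geodesics joining them arrive with the same mutual angles as they leave. In a $C^\infty$-neighbourhood of the transfer metric this condition is also sufficient, and it forces the conjugate locus of every other point to have four cusps. We deduce that such cut and conjugate loci occur for analytic metrics of positive topological entropy, arbitrarily close to the transfer metric.

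**Résumé**

**Lieux de coupure non ramifiés et perturbations de la métrique du transfert orbital moyenné.** On caractérise les métriques analytiques voisines de celle du transfert dont tout lieu de coupure est un arc ou un point. Certaines ne sont pas intégrables.

## Version française abrégée

Appelons pôle un point dont le lieu de coupure est réduit à un point. Si tous les lieux de coupure d'une deux-sphère analytique à courbure non constante sont des arcs ou des points, elle a exactement deux ou quatre pôles. Dans le premier cas, les géodésiques qui les relient conservent les angles (Théorème 3.1). Au voisinage de la métrique du transfert, cette condition est aussi suffisante, et le lieu conjugué de tout autre point a quatre rebroussements (Théorème 4.1). On en déduit des exemples analytiques d'entropie topologique strictement positive (Théorème 5.1).

## 1. Introduction

In the Note [3], Bonnard and Caillau describe the conjugate and cut loci of the metric on $\mathbf S^2$ to which averaged minimum-energy coplanar transfer reduces by homogeneity. In spherical coordinates, it is the member $\lambda=4/5$ of the family

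$$g_\lambda=d\varphi^2+\frac{\sin^2\varphi}{1-\lambda\sin^2\varphi}\,d\theta^2,\qquad 0<\lambda<1, \tag{1}$$

where $\sin\varphi$ is the eccentricity and $\theta$ the argument of the pericenter. The points $N=\{\varphi=0\}$ and $S=\{\varphi=\pi\}$ represent circular orbits, and each is the cut locus of the other. Every other cut locus is an arc ending at two cusps of the conjugate locus, which has four cusps in all [3,4].

Call a metric *unbranched* if each of its cut loci is an arc or a point. Ellipsoids and certain Liouville surfaces are unbranched and satisfy Jacobi's four-cusp statement [7,8]. Several classes of spheres of revolution are also unbranched [4,13,15], including some whose curvature oscillates arbitrarily often [14]. All of these have integrable geodesic flows, and the proofs use the first integral.

Our aim is to find how far the description in [3] extends when no first integral is assumed. We obtain three results.

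- An analytic unbranched two-sphere of non-constant curvature has exactly two or exactly four poles, like a spheroid or a triaxial ellipsoid. If it has two, the geodesics between them preserve angles (Theorem 3.1). No symmetry or closeness to (1) is assumed.
- Near $g_\lambda$ the converse holds. For analytic metrics there, being unbranched is also equivalent to the four-cusp statement (Theorem 4.1).
- Both alternatives occur arbitrarily near $g_\lambda$ for analytic metrics of positive topological entropy (Theorem 5.1).

We know of no earlier non-integrable sphere with such loci at every point. The neighbourhood of $g_\lambda$ is not explicit, and we do not claim that the perturbed metrics come from a physical thrust model.

## 2. Preliminaries

Metrics are smooth metrics on $\mathbf S^2$, with the $C^\infty$ topology. We write $n(\theta)=(\cos\theta,\sin\theta)$ and $n^\perp(\theta)=n(\theta+\pi/2)$. For $u$ in the unit tangent circle $S_p$, let $\gamma_u$ be the corresponding geodesic, $c(u)$ its cut time and $\ell(u)\ge c(u)$ its first conjugate time. Let $\Lambda(p,q)\subset S_p$ be the set of initial directions of minimizers from $p$ to $q$.

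We use the following classical facts [10,12]. The function $c$ is continuous, and $\ell$ is smooth where it is finite. A cut point that is not conjugate is reached by a second minimizer. The cut locus $\mathrm{Cut}(p)$ is a tree. Finally, minimizers do not cross: if $q\neq q'$ are cut points of $p$, then $\Lambda(p,q')$ lies in one component of $S_p\setminus\Lambda(p,q)$.

A point $p$ is a *pole* if $\mathrm{Cut}(p)$ is a single point $p^*$. Then $\ell\equiv D=d(p,p^*)$ on $S_p$, and $u\mapsto-\dot\gamma_u(D)$ is a diffeomorphism $S_p\to S_{p^*}$. So $p^*$ is also a pole, and poles come in pairs. The pair is *isometric* if this diffeomorphism is an isometry.

A point $p$ is a *Jacobi point* if $\ell$ is finite on $S_p$ and has exactly four critical points there, all non-degenerate. Its conjugate locus then has exactly four cusps, all ordinary (see [16]).

The arguments for the next statement go back to Poincaré [11] and Myers [10].

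**Proposition 2.1.** *The cut locus of a Jacobi point is an arc whose extremities are cusps of the conjugate locus.*

*Proof.* First, if $c(u)=\ell(u)$, then $u$ is a local minimum of $\ell$. Otherwise $\ell$ increases strictly along an arc from some $v$ to $u$, and the corresponding piece of the conjugate locus has length $\ell(u)-\ell(v)$. Appending this piece to $\gamma_v|_{[0,\ell(v)]}$ gives a minimizing curve with an interior conjugate point, which is impossible.

Secondly, any open arc $I$ bounded by two directions of $\Lambda(p,q)$ contains a direction with $c=\ell$. Suppose not. Then each $v\in I$ has a partner $v'\ne v$ with the same cut point. Some $v\in I$ has a cut point other than $q$, since otherwise $q$ would be conjugate along $I$. By non-crossing, $J_0=[v,v']\subset I$. The midpoint of $J_0$ has a partner in $J_0$, which gives an arc $J_1\subset J_0$ at most half as long, and so on. At the limit direction $u\in I$, the map $\exp_p$ is not injective near $c(u)u$. Hence $c(u)=\ell(u)$, a contradiction.

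Since $\ell$ has only two local minima, each $\Lambda(p,q)$ has at most two elements. The set $\mathrm{Cut}(p)\setminus\{q\}$ is a continuous image of $S_p\setminus\Lambda(p,q)$, so it has at most two components. The tree $\mathrm{Cut}(p)$ is therefore an arc. A point reached by two minimizers disconnects it. Thus the extremities are conjugate points, and they correspond to the minima of $\ell$. ∎

**Proposition 2.2.** *Let $g$ be analytic and unbranched, and let $p$ not be a pole. Every $\Lambda(p,q)$ has at most two elements, and exactly one of these sets has the form $\{u,-u\}$. The lines $\mathcal L(p)=\mathbf Ru$ form a continuous line field on the complement of the closed set of poles.*

*Proof.* By analyticity $\Lambda(p,q)$ is finite. If it had at least three elements, the minimizers would divide the sphere into at least three discs, each containing cut points. Then $\mathrm{Cut}(p)\setminus\{q\}$ would have at least three components.

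By a theorem of Bárány, Itoh, Vîlcu and Zamfirescu [2], every point $p$ of a closed surface is critical for the distance from some other point $q$. This means that $0$ lies in the convex hull of $\Lambda(p,q)$, so here $\Lambda(p,q)=\{\pm u\}$. Two different diameters cross, which gives uniqueness. Limits of minimizers are minimizers, so the set of poles is closed and $\mathcal L$ is continuous. ∎

## 3. The poles of an unbranched sphere

We count poles by the Poincaré–Hopf formula, in the way umbilics are classically counted. The work lies in showing that they are isolated and that their index is $1/2$ or $1$. Until Theorem 3.1, $g$ is analytic and unbranched.

Let $p$ be a pole and $D=d(p,p^*)$. Take normal coordinates $x$ at $p$ and $y$ at $p^*$. The curve $m(\theta)=\exp_{p^*}(\tfrac D2 n(\theta))$ separates $p$ from $p^*$. Let $u(\theta)=n(\omega(\theta))$ be the direction from $p$ to $m(\theta)$, with the axes at $p$ chosen so that $\omega(0)=0$ and $\omega'>0$. For small $x,y$ the function

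$$F(x,y,\theta)=d(x,m(\theta))+d(y,m(\theta))=D-\langle x,u(\theta)\rangle-\langle y,n(\theta)\rangle+O(|x|^2+|y|^2)$$

is analytic. Its global minima in $\theta$ correspond bijectively to the minimizers from $x$ to $y$.

By the implicit function theorem there is a unique small $y=Y(x)$, analytic in $x$, for which the first harmonics of $F$ in $\theta$ vanish. Write

$$F(x,Y(x),\theta)=C(x)+R(x,\theta),$$

where $R$ has no harmonics of order $0$ or $1$. A small $x$ is a pole exactly when $F(x,y,\cdot)$ is constant for some small $y$, that is, when $R(x,\cdot)\equiv0$.

Assume for now that $R\not\equiv0$. Then $R=P(x,\theta)+O(|x|^{k+1})$, where $P\ne0$ is homogeneous in $x$ of some degree $k\ge1$. We call $k$ the *order* of the pole. As $\varepsilon\to0^+$, uniformly for unit $e$ and bounded $w\in\mathbf R^2$,

$$\varepsilon^{-k}\big[F(\varepsilon e,Y(\varepsilon e)+\varepsilon^kw,\theta)-C(\varepsilon e)\big]\longrightarrow f_{e,w}(\theta):=P(e,\theta)-\langle w,n(\theta)\rangle. \tag{2}$$

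Set $W(x,\theta)=P(x,\theta)+P(x,\theta+\pi)$. In this section, "minimum" means a point of global minimum.

**Lemma 3.1.** *Suppose $P(e,\cdot)\not\equiv0$.*

(i) *Each $f_{e,w}$ has at most two minima.*

(ii) *A pair of minima of $f_{e,w}$ and a pair of minima of $f_{e,w'}$ are never strictly interlaced.*

(iii) *$W(e,\cdot)$ has a unique minimum $\theta_e$ modulo $\pi$, and $\theta_e,\theta_e+\pi$ are the minima of some $f_{e,w}$.*

*Proof.* (i) The function $f=f_{e,w_0}$ is analytic and non-constant, so it has finitely many minima. Suppose there are at least three, and subtract a constant so that $\min f=0$. Choose disjoint closed arcs $I_1,I_2,I_3$ whose interiors cover the minima, with a minimum $\theta_i$ in each $I_i$. Put

$$\mu_i(v)=\min_{I_i}\,(f-\langle v,n\rangle),\qquad \Phi=(\mu_1-\mu_3,\ \mu_2-\mu_3).$$

Suppose all $\mu_i(v)$ equal $\mu$. Then $\mu+\langle v,n\rangle$ is $\le0$ at $\theta_i$ and $\geq0$ where $\mu_i(v)$ is attained. It thus vanishes in each $I_i$, and three zeros force $v=0$.

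This argument remains valid while each $I_i$ is shrunk to $\theta_i$, which deforms $\Phi$ into a linear isomorphism. Hence $\Phi$ has degree $\pm1$ on every circle about $0$.

Take a closed disc about $0$ so small that all minima of $f-\langle v,n\rangle$ stay in the interiors of the arcs. For small $\varepsilon$, the analogue of $\Phi$ for the left side of (2), with $w=w_0+v$, has a zero in this disc. This gives three minimizers from $\varepsilon e$ to one point. But $R(\varepsilon e,\cdot)\not\equiv0$, so $\varepsilon e$ is not a pole. This contradicts Proposition 2.2.

(ii) The difference $(f_{e,w}-\min f_{e,w})-(f_{e,w'}-\min f_{e,w'})$ is an affine function of $n$. It is $\le0$ on the first chord and $\ge0$ on the second. If the chords cross, it vanishes on both, and $f_{e,w}$ has four minima.

(iii) The function $w\mapsto\min f_{e,w}$ tends to $-\infty$ at infinity, so it attains its maximum at some $w$. There $0$ lies in the convex hull of the vectors $n(\theta)$, with $\theta$ ranging over the minima. By (i), these minima form a pair $\theta_e,\theta_e+\pi$. Now use $W(e,\theta)=f_{e,w}(\theta)+f_{e,w}(\theta+\pi)$. ∎

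Let $\alpha(\theta)=\frac12(\omega(\theta)+\omega(\theta+\pi)-\pi)$. This is an analytic change of variable commuting with translation by $\pi$, and $n(\alpha(\theta))$ is the direction of the chord $u(\theta)-u(\theta+\pi)$.

**Lemma 3.2.** *There are a polynomial $C_k$ and an analytic function $b$, with $b(\alpha+\pi)=(-1)^kb(\alpha)$, such that*

$$W(x,\theta)=b(\alpha)\,\langle x,n^\perp(\alpha)\rangle^k-2C_k(x),\qquad\alpha=\alpha(\theta). \tag{3}$$

*If $k\ge2$, the pair $p,p^*$ is isometric.*

*Proof.* For $k=1$ we have $W=-\langle x,u(\theta)+u(\theta+\pi)\rangle-2\,dC(0)x$. The vector $u(\theta)+u(\theta+\pi)$ is orthogonal to the chord, which gives (3).

Let $k\ge2$. The linear part of $R$ vanishes, so $u=-dY(0)^{T}n-\nabla C(0)$. An affine map taking the unit circle onto itself is orthogonal. Hence the pair is isometric, and $u=n$, $\alpha=\theta$, $dY(0)=-\mathrm{Id}$, $dC(0)=0$.

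We now compare the eikonal equations at the two ends. The covector $\xi=-d_x\,d(x,m(\theta))=n(\theta)+O(|x|)$ has norm one for $g$. The covector $d_x\,d(Y(x),m(\theta))=\xi+dC+d_xR$ has norm one for $\tilde g=Y^*g$.

Let $\eta(\beta)$ be the $g$-unit covector at $x$ of angle $\beta$, in a smooth orthonormal coframe equal to the coordinate coframe at $0$. Then

$$\tau_x(\beta)=|\eta(\beta)+dC|^2_{\tilde g}-1$$

is a trigonometric polynomial of degree at most two, whose first harmonic is $2\langle\eta,dC\rangle_{\tilde g}$. Write $\xi=\eta(\beta(x,\theta))$, so that $\beta(x,\theta)=\theta+O(|x|)$. Since $2k-2\ge k$,

$$\tau_x(\beta(x,\theta))=-2\langle\xi+dC,d_xR\rangle_{\tilde g}-|d_xR|^2_{\tilde g}=-2\langle n(\theta),\nabla_xP\rangle+O(|x|^k).$$

As $\beta(x,\cdot)$ is onto, the coefficients of $\tau_x$ are $O(|x|^{k-1})$. This has two consequences. First, $C=D+C_k+O(|x|^{k+1})$ with $C_k$ homogeneous of degree $k$. Secondly, we may replace $\beta(x,\theta)$ by $\theta$ on the left, with error $O(|x|^k)$.

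Subtract the resulting identities at $\theta$ and $\theta+\pi$. The terms of degree $k-1$ give

$$\langle n(\theta),\nabla_x(W+2C_k)\rangle=0.$$

A homogeneous polynomial of degree $k$ that is constant along $n$ is a multiple of $\langle x,n^\perp\rangle^k$. The parity of $b$ follows from the $\pi$-periodicity of $W$. ∎

**Proposition 3.1.** *A pole of finite order $k$ is isolated. The index of $\mathcal L$ there is $1/2$ if $k$ is odd, and $1$ if $k$ is even.*

*Proof.* Lemma 3.1(iii), applied to one $e$ with $P(e,\cdot)\not\equiv0$, shows that $b\not\equiv0$. By (3), $W(e,\cdot)$ is then non-constant for every unit $e$. So $P(e,\cdot)\not\equiv0$ for every $e$, and the pole is isolated.

Put $e=n(t)$. By Lemma 3.1(iii), the function

$$W_t(\alpha)=b(\alpha)\sin^k(t-\alpha)$$

has a unique minimum $\alpha_*(t)=\alpha(\theta_e)$ in $\mathbf R/\pi\mathbf Z$, which is therefore continuous in $t$. Let $\pi\deg\alpha_*$ be its increment as $t$ increases by $2\pi$.

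*The index is $\frac12\deg\alpha_*$.* It suffices to show that, for small $\varepsilon$, the line $\mathcal L(\varepsilon n(t))$ is never perpendicular in the chart to $n(\alpha_*(t))$. Suppose it is, at points $x_j=\varepsilon_jn(t_j)\to0$ with $t_j\to t$.

The two opposite minimizers from $x_j$ meet at a point $y_j=Y(x_j)+\varepsilon_j^kw_j$, and $y_j\to0$ by continuity of $c$. Along a subsequence, the corresponding minima of $F(x_j,y_j,\cdot)$ converge to angles $\theta^\pm$ with $u(\theta^+)=-u(\theta^-)\perp n(\alpha_*(t))$.

The $w_j$ are bounded. Otherwise a subsequence of $(F(x_j,y_j,\cdot)-C(x_j))/|y_j-Y(x_j)|$ would converge uniformly to a non-zero first harmonic, which has only one minimum. So by (2), the $\theta^\pm$ are minima of some $f_{e,w}$. But the diameter $\pm u(\theta^+)$ is perpendicular to the chord $[u(\theta_e),u(\theta_e+\pi)]$, and hence crosses it. This contradicts Lemma 3.1(ii).

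*Computation of the degree.* Since $W_t(t)=0$, we have $\min W_t\le0$. Equality holds exactly on $Z=\{t:\alpha_*(t)\equiv t\bmod\pi\}$. Off $Z$ we have $b(\alpha_*(t))\neq0$.

If $Z$ is empty, then $\deg\alpha_*=2$. Thus $\alpha_*$ is onto, $b$ has no zero, and $k$ is even by the parity of $b$.

Otherwise, shift the angles so that $0\in Z$. By uniqueness of the minimum, $W_0>0$ on $(0,\pi)$, so $b$ has the sign of $(-1)^k$ there.

- If $k$ is even, then $b\ge0$ everywhere. Hence $Z=\mathbf R$ and $\deg\alpha_*=2$.
- If $k$ is odd, then $b<0$ on $(0,\pi)$ and $b>0$ on $(\pi,2\pi)$, so $Z=2\pi\mathbf Z$. For $0<t<2\pi$ we can represent $\alpha_*(t)$ in $(0,\pi)$, and $W_t(\alpha_*(t))<0$ gives $t-\pi<\alpha_*(t)<t$. So $\alpha_*$ runs from $0$ to $\pi$, and $\deg\alpha_*=1$. ∎

**Theorem 3.1.** *An analytic unbranched metric on $\mathbf S^2$ of non-constant curvature has exactly two or exactly four poles. If it has two, they form an isometric pair.*

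*Proof.* A pole with $R\equiv0$ is interior to the set of poles, and any other pole is isolated. The poles with $R\equiv0$ therefore form an open and closed subset of the sphere.

Suppose this subset is the whole sphere. Then $C(x)=d(x,x^*)$, and $dC(0)=0$ as in Lemma 3.2. So $d(p,p^*)$ is constant, and $\ell$ is constant on the unit tangent bundle. By Green's theorem [6], such a sphere has constant curvature, which is excluded.

Hence there are finitely many poles, each of index $1/2$ or $1$. The indices add up to $2$, and the number of poles is even. So there are four poles of index $1/2$, or two of index $1$. In the second case their order is even, and Lemma 3.2 applies. ∎

**Corollary 3.1.** *An open and dense set of analytic metrics on $\mathbf S^2$, for the $C^\infty$ topology, have a cut locus with a branch point.*

*Proof.* Having no pole is an open condition, and by Theorem 3.1 it implies branching. For density, let $g$ be any analytic metric. Consider $e^{2\rho}g$, with $\rho$ small in a finite-dimensional space $T$ of polynomials. Near a pole of $g$, define $F(x,y,\theta,\rho)$ using the same curve $m$ and the perturbed distance.

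Fix six distinct angles. A nearby pair of poles $x,y$ satisfies the five equations $F(x,y,\theta_i,\rho)=F(x,y,\theta_0,\rho)$. At the origin, the derivative of $F$ in $\rho$ is the integral of $\rho$ along the corresponding minimizer. For $T$ large enough, the five equations are therefore independent. Their solutions $(x,y,\rho)$ form a manifold of dimension $\dim T-1$, whose projection to $T$ has measure zero. The set of poles of $g$ is compact, so finitely many such neighbourhoods, and a single $T$, suffice. ∎

## 4. The conjugate and cut loci near the transfer metric

The four cusps of (1) are known [3,4]. We need their non-degeneracy and their behaviour as the initial point tends to $N$.

In normal coordinates $x$, write $L(x,\alpha)$ for the value of $\ell$ at the unit vector of angle $\alpha$. Here $\alpha$ is measured in the Gram–Schmidt orthonormalization of the coordinate frame.

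**Lemma 4.1.** *For $g_\lambda$, every point other than $N,S$ is a Jacobi point. In normal coordinates at $N$ or $S$,*

$$L(x,\alpha)=\pi+Q(x,\alpha)+O(|x|^3),\qquad Q=\tfrac{\pi\lambda}2\big(3\langle x,n(\alpha)\rangle^2-|x|^2\big). \tag{4}$$

*Proof.* The Hamiltonian is the round one minus $\lambda p_\theta^2/2$, and these two terms commute. So the exponential map is the round one followed by the rotation of angle $-\lambda p_\theta$.

Start at colatitude $\varphi_0\in(0,\pi)$, with a covector of round norm $s$ making the round angle $\psi$ with $\partial_\varphi$. Put

$$A=\lambda\sin^2\varphi_0,\qquad z=\sqrt{\tfrac A{1-A}}\cos\psi,\qquad\kappa=\sqrt{\tfrac\lambda{1-A}}\cos\varphi_0\in(-1,1).$$

The geodesic has length $s\sqrt{(1-A)(1+z^2)}$. In the tangent and normal frame along the great circle, $\partial_\theta$ has at arclength $r$ the components

$$K(r)=(\sin\varphi_0\sin\psi,\ \ \sin\varphi_0\cos\psi\cos r+\cos\varphi_0\sin r).$$

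Up to the rotation, the differential of the exponential map is $\mathrm{diag}(1,\sin s/s)-\lambda K(s)K(0)^T$. Its determinant is $(1-A)\Delta/s$, where

$$\Delta=(1+z^2-\kappa zs)\sin s-z^2s\cos s.$$

For $0<s<\pi$ we have $1-s\cot s\ge s^2/3$, so $\Delta/\sin s\ge1-|z|s+z^2s^2/3>0$. Moreover $\Delta=\pi z^2$ at $s=\pi$, and $\Delta=-2\pi z^2$ at $s=2\pi$. The first zero is thus $\pi$ if $z=0$, and lies in $(\pi,2\pi)$ otherwise.

Near $z=0$ this zero is $\pi+\pi z^2+O(z^3)$, uniformly in $\kappa$. Hence

$$\ell=\pi\sqrt{1-A}\,\big(1+\tfrac32z^2+O(z^3)\big).$$

This proves (4), and shows that $\psi=\pm\pi/2$ are non-degenerate minima.

For $z\ne0$, set $w=1/z$, $v=w-\kappa s$ and $\chi=1-s\cot s$. The equation $\Delta=0$ becomes $\Gamma(s,w):=wv+\chi=0$. Using $s\chi'=s^2+\chi^2-\chi$, we find at a solution

$$B:=s\,\partial_s\Gamma=(1-\kappa^2)s^2+(1+w^2)v^2>0,\qquad\partial_w\Gamma=w+v.$$

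Therefore

$$\frac z\ell\,\frac{d\ell}{dz}=\frac{w(w+v)}B+\frac1{1+w^2}=\frac{(1+w^2)(w^2+wv+v^2)+(1-\kappa^2)s^2}{(1+w^2)B}>0.$$

The only other critical points are thus $\psi=0,\pi$, and they are non-degenerate maxima. ∎

At a pole, the two components of $\nabla_xL$ are linked. This will allow one directional derivative to control the whole gradient.

**Lemma 4.2.** *In normal coordinates centred at a pole of any smooth metric, there is a smooth periodic function $a$ such that*

$$\nabla_xL(0,\alpha)=a(\alpha)\,n(\alpha)-\tfrac12a'(\alpha)\,n^\perp(\alpha). \tag{5}$$

*If the pole belongs to an isometric pair, then $a=0$.*

*Proof.* On the unit tangent bundle, let $X$, $X_\perp$, $V$ be the geodesic, normal horizontal and vertical fields. The dual coframe satisfies $d\omega_2=\omega_1\wedge\omega_3$.

The geodesic flow preserves $\omega_1$. It acts on $(\omega_2,\omega_3)$ by the unimodular matrix of the Jacobi equation, which is triangular at a conjugate time. So the map $\Psi(u)=\dot\gamma_u(\ell(u))$ satisfies

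$$\Psi^*\omega_1=\omega_1+d\ell,\qquad\Psi^*\omega_2=f\omega_2,\qquad\Psi^*\omega_3=f^{-1}\omega_3+\sigma\omega_2$$

for some functions $f,\sigma$. Pulling back the structure equation gives

$$df\wedge\omega_2+f\,\omega_1\wedge\omega_3=(\omega_1+d\ell)\wedge(f^{-1}\omega_3+\sigma\omega_2).$$

Evaluating on $(X,V)$ and on $(V,X_\perp)$, we obtain

$$f^2=1+X\ell,\qquad Vf=\sigma V\ell-f^{-1}X_\perp\ell.$$

Over a pole $V\ell=0$, so $X_\perp\ell=-\frac12V(X\ell)$. This is (5), with $a=f^2-1$. Finally, $1/|f|$ is the norm of the derivative of the map $S_p\to S_{p^*}$. ∎

**Proposition 4.1.** *There is a neighbourhood $\mathcal U$ of $g_\lambda$ with the following property. Let $g\in\mathcal U$, and let $\Pi$ consist of two distinct pairs of poles of $g$, or of one isometric pair. Then every point outside $\Pi$ is a Jacobi point.*

*Proof.* Suppose there are $g_j\to g_\lambda$, such sets $\Pi_j$, and points $x_j\notin\Pi_j$ that are not Jacobi points. The conjugate times $\ell_j$ converge to $\ell$ in $C^\infty$. By Lemma 4.1, the $x_j$ and the poles of $g_j$ accumulate only at $N$ and $S$. Each pair of poles has one member near $N$ and the other near $S$. We may assume $x_j\to N$.

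Let $p_j,q_j$ be the points of $\Pi_j$ near $N$, with $p_j=q_j$ in the isometric case. Label them so that $d(x_j,p_j)\le d(x_j,q_j)$ for $g_j$. Use $g_j$-normal coordinates centred at $p_j$, viewed as complex numbers, in which $q_j=\delta_j\ge0$. For large $j$,

$$|x_j|\le2|x_j-\delta_j|,\qquad\delta_j\le3|x_j-\delta_j|. \tag{6}$$

Along a subsequence the charts converge to a normal chart at $N$, and $L_j\to L$ in $C^\infty$. Below, $o(\cdot)$ refers to each $C^r$ norm in $\alpha$. Set

$$E_j(x,\alpha)=L_j(x,\alpha)-Q(x-\delta_j/2,\alpha)+Q(\delta_j/2,\alpha).$$

Both $E_j(0,\cdot)$ and $E_j(\delta_j,\cdot)$ are constant. By (4), $\nabla_x^2E_j=o(1)$ uniformly for $|x|\le|x_j|+\delta_j$.

We claim that $\nabla_xE_j(0,\cdot)=\delta_j\,o(1)$. If $\delta_j=0$, this is Lemma 4.2. Suppose $\delta_j>0$. The gradient of $Q$ at any point $x$ has the form (5), with $a=2\pi\lambda\langle x,n\rangle$. So $\nabla_xE_j(0,\cdot)$ has that form too, for some function $a_j$. Its first component $\eta_j=a_j\cos\alpha+\frac12a_j'\sin\alpha$ satisfies

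$$(a_j\sin^2\alpha)'=2\eta_j\sin\alpha. \tag{7}$$

Taylor's formula between $0$ and $\delta_j$ gives $\eta_j=\mathrm{const}+o(\delta_j)$. Integrating (7) over $[0,\pi]$ shows that the constant is also $o(\delta_j)$. For $|\alpha|\le2\pi/3$, equation (7) gives

$$a_j(\alpha)=2\Big(\frac\alpha{\sin\alpha}\Big)^2\int_0^1\eta_j(t\alpha)\,\frac{\sin t\alpha}\alpha\,dt,$$

and there is a similar formula around $\pi$. The kernel is smooth, so $a_j=o(\delta_j)$. This proves the claim.

Let $\zeta_j=x_j(x_j-\delta_j)\neq0$. By the claim and (6),

$$E_j(x_j,\cdot)=\mathrm{const}+o(\delta_j|x_j|+|x_j|^2)=\mathrm{const}+o(|\zeta_j|).$$

Since $Q=\frac{\pi\lambda}4\big(|x|^2+3\operatorname{Re}(x^2e^{-2i\alpha})\big)$, it follows that

$$L_j(x_j,\alpha)=\mathrm{const}+\tfrac{3\pi\lambda}4\operatorname{Re}(\zeta_je^{-2i\alpha})+o(|\zeta_j|).$$

For large $j$ this function has exactly four critical points, all non-degenerate. This contradicts the choice of $x_j$. ∎

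Shrink $\mathcal U$ so that it contains no metric of constant curvature. We can now state the characterization.

**Theorem 4.1.** *Let $0<\lambda<1$. For an analytic metric $g$ in the $C^\infty$-neighbourhood $\mathcal U$ of $g_\lambda$, the following are equivalent:*

(a) *every cut locus is an arc or a point;*

(b) *$g$ has two distinct pairs of poles, or an isometric pair;*

(c) *every point is a pole or a Jacobi point.*

*When they hold, each arc ends at two of the four cusps of the conjugate locus. The implications* (b) ⇒ (c) ⇒ (a) *hold for all smooth $g\in\mathcal U$.*

*Proof.* Theorem 3.1 gives (a) ⇒ (b), and Proposition 4.1 gives (b) ⇒ (c). Proposition 2.1 gives (c) ⇒ (a) and the statement on extremities. ∎

## 5. Non-integrable examples

View $\mathbf S^2$ in $\mathbf R^3$, identify a covector $\xi$ at $x$ with a vector by the round metric, and put $J=x\times\xi$. For $p_1,p_2\in\mathbf S^2$ and a smooth function $h$ with $|h|<1$, let $g_{p_1,p_2,h}$ be the metric with Hamiltonian

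$$H=\tfrac12\big(|J|^2-h(x)\langle p_1,J\rangle\langle p_2,J\rangle\big). \tag{8}$$

For constant $h$ these are the Poisson spheres of rigid body dynamics, and $g_\lambda=g_{N,N,\lambda}$.

**Proposition 5.1.** *For every such $h$, the points $\pm p_1,\pm p_2$ are poles of (8). If $p_1=p_2$, the pair $\pm p_1$ is isometric.*

*Proof.* Let $r$ be the round distance from $p_i$. For $\xi=dr$, the vector $J$ is unit and orthogonal to $p_i$, so $dr$ has norm one for (8). The gradient lines of $r$ are therefore minimizers from $p_i$ to $-p_i$. They cover the sphere, so $\mathrm{Cut}(p_i)=\{-p_i\}$.

If $p_1=p_2$, the Hamiltonian field agrees with the round one on $\{\langle p_1,J\rangle=0\}$. The geodesics from $p_1$ are then the meridians, and the metric is the round one at $\pm p_1$. ∎

We use three results from dynamics.

- **(D1)** [5] For a $C^\infty$-dense set of metrics, all closed geodesics and their iterates are non-degenerate, and the stable and unstable manifolds of hyperbolic closed geodesics meet transversally.
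- **(D2)** [9] An exact symplectic map sufficiently $C^\infty$-close to an integrable twist map has an invariant annulus bounded by invariant circles with different rotation numbers.
- **(D3)** [1] For each rational number strictly between these, the annulus contains minimizing periodic orbits with that rotation number. Neighbouring ones are joined by heteroclinic orbits in both directions. When non-degenerate, they are finite in number and hyperbolic.

Combining such results to produce a horseshoe is a known method (compare [5]). The point here is that it can be done within the family (8).

**Theorem 5.1.** *Let $0<\lambda<1$. Every $C^\infty$-neighbourhood of $g_\lambda$ contains analytic metrics with exactly two poles, and analytic metrics with exactly four poles, such that:*

(i) *for every point other than the poles, the conjugate locus has exactly four cusps and the cut locus is an arc joining two of them;*

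(ii) *the geodesic flow has positive topological entropy and no non-constant analytic first integral on the unit tangent bundle.*

*They can be chosen of the form (8), with $h$ a polynomial.*

*Proof.* By Propositions 5.1, 4.1 and 2.1, property (i) holds for all $(p_1,p_2,h)$ near $(N,N,\lambda)$, and the only poles are $\pm p_1,\pm p_2$. It remains to arrange (ii).

For $g_\lambda$, consider the return map on northward unit vectors along the equator. In the coordinates $\theta$ and $\nu=p_\theta$, the description of the flow in Lemma 4.1 shows that it is

$$(\theta,\nu)\mapsto\Big(\theta-\frac{2\pi\lambda\nu}{\sqrt{1+\lambda\nu^2}},\ \nu\Big).$$

This is an integrable twist map. Restrict $\nu$ to a compact interval slightly below $(1-\lambda)^{-1/2}$, so that the geodesics stay in $|\varphi-\pi/2|<\pi/8$.

Take $g'$ as in (D1), very close to $g_\lambda$. By (D2) and (D3), its return map has a transversal heteroclinic cycle in an invariant annulus. So $g'$ has a hyperbolic closed geodesic with a transversal homoclinic orbit, both contained in $|\varphi-\pi/2|<\pi/6$.

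On the band $|\varphi-\pi/2|\le3\pi/8$, the Fermi coordinates of $g'$ along the equator are $C^\infty$-close to the spherical coordinates. In them,

$$g'=d\varphi^2+G'(\varphi,\theta)\,d\theta^2,$$

and $h'=1/\sin^2\varphi-1/G'$ is $C^\infty$-close to $\lambda$. Fix a cutoff function $\rho$ supported inside this band and equal to $1$ on $|\varphi-\pi/2|\le\pi/4$. Set $h=\lambda+\rho\,(h'-\lambda)$. On the smaller band, $g_{N,N,h}$ is isometric to $g'$, so it too has a transversal homoclinic orbit.

Such an orbit persists under small changes of $(p_1,p_2,h)$. We may thus replace $h$ by a polynomial, and either keep $p_1=p_2$ or separate them slightly. A transversal homoclinic orbit produces a horseshoe, hence positive topological entropy, and excludes non-constant analytic first integrals [9]. ∎
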